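\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{E_{q,\ep}}
\newcommand{\W}{\overline{E}_{q,\ep}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks[1]

\title{\bf Worst-case marginals for Tsallis entropic regularized optimal transport:\\ $q$-Gaussians and sphere packings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which marginals on $\R^d$ maximize the error of Tsallis entropic regularized optimal transport, for the quadratic cost and under a bound on the second moments. The answer changes at the Kullback--Leibler exponent $q=1$. For $q\in(0,2)\setminus\{1\}$ with $q\ge 1-2/d$, we solve the regularized problem between $q$-Gaussians explicitly, up to one scalar equation. For $q<1$ in this range, they are the worst marginals with given covariances, uniquely up to translation, at every regularization parameter $\ep$. For $1<q<2$ they never are. In that case we express the worst-case error through the packing numbers of the Euclidean ball, up to a factor arbitrarily close to one and a dimension-free rescaling of $\ep$. For unit variances, the optimal constant in the uniform convergence rate exists, is strictly larger than the $q$-Gaussian one, and equals $(4+o(1))\Delta_d^{2/d}$ as $d\to\infty$, where $\Delta_d$ is the maximal sphere packing density. For $q\ge2$, a variance bound gives no uniform convergence.
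\end{abstract}

\section{Introduction}\label{intro}

Regularization makes optimal transport computable on a large scale \cite{Cu}, at the price of an error in the optimal value. To choose the regularization parameter without detailed knowledge of the data, one needs to know how large this error can be.

Let $\mathcal P_2(\R^d)$ be the set of probability measures with finite second moment, and let $\Pi(\mu_1,\mu_2)$ be the set of couplings of $\mu_1,\mu_2\in\mathcal P_2(\R^d)$. For $q>0$ with $q\ne1$, the Tsallis relative entropy is
\[
 D_q(\mu,\nu)=\int f_q\Big(\frac{d\mu}{d\nu}\Big)\,d\nu,\qquad f_q(h)=\frac{h^q-h}{q-1},
\]
if $\mu\ll\nu$, and $D_q(\mu,\nu)=\infty$ otherwise. The limit $q\to1$ corresponds to the Kullback--Leibler (KL) divergence. For $\ep>0$ we consider
\begin{equation}\label{ROT}
 \mathrm{OT}_{q,\ep}(\mu_1,\mu_2)=\inf_{\pi\in\Pi(\mu_1,\mu_2)}\Big\{\int|x-y|^2\,d\pi+\ep D_q(\pi,\mu_1\otimes\mu_2)\Big\}.
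\end{equation}
Writing $\mathrm{OT}$ for the value without the entropy term, we define the error
\[
 \E(\mu_1,\mu_2)=\mathrm{OT}_{q,\ep}(\mu_1,\mu_2)-\mathrm{OT}(\mu_1,\mu_2),\qquad \E(\rho)=\E(\rho,\rho).
\]
Tsallis regularization was proposed in \cite{MNPN}. For $q>1$ it is of interest because its optimal plans are sparse (see \cite{GGK} and references therein).

The starting point of this paper is the work of Suguro--Yachimura \cite{SY}. For $1<q\le2$ and costs of Lipschitz type, they bounded the error with explicit constants by means of the quantization and shadow method of Eckstein--Nutz \cite{EN22,EN24}. They showed with the uniform distribution on a cube that their exponent is optimal, compared the result with the KL rate, and left the range $q<1$ open. The limit $q\downarrow1$ is the subject of their sequel \cite{SY2}.

For the quadratic cost and $q>1$, the relevant exponent is
\[
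 \theta=\frac{2}{(q-1)d+2}.
\]
Eckstein--Nutz \cite{EN24} proved $\E=O(\ep^\theta)$ for $1<q\le2$ when the marginals have a moment of order greater than two; the KL case is also treated by Carlier--Pegon--Tamanini \cite{CPT}. For a fixed pair of regular marginals, the limit of $\ep^{-\theta}\E$ was computed by Garriz-Molina--Gonz\'alez-Sanz--Mordant \cite{GGM} for $q=2$ and by Cardoso-Perell\'o--Gonz\'alez-Sanz--Nutz \cite{CGN} for $q>1$. These results do not identify the marginals for which the error is largest, or the size of
\begin{equation}\label{worst}
 \W=\sup\big\{\E(\mu_1,\mu_2):\ \mu_i\in\mathcal P_2(\R^d),\ \tr\Cov(\mu_i)\le1\big\}.
\end{equation}
Other variance bounds reduce to \eqref{worst} by scaling. We show that this extremal problem has an explicit smooth solution just below $q=1$, and that above $q=1$ it turns into the sphere packing problem.

We now state the results. The first two concern the range
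\begin{equation}\label{range}
 0<q<2,\qquad q\neq1,\qquad q\ge1-\frac2d .
\end{equation}
Throughout the paper we write
\[
 s=\frac1{q-1},\qquad q'=s+1=\frac q{q-1},\qquad \beta=s+\frac d2,
\]
so that $\theta=s/\beta$ for $q>1$.

\begin{dfn}[$q$-Gaussian]
Assume \eqref{range}, let $A$ be a positive definite matrix, and put
\[
 S=\frac{q-1}{2(2-q)}A^{-1},\qquad w(x)=1+x\cdot Sx .
\]
We denote by $G_{q,A}$ the probability measure on $\{w>0\}$ with density proportional to $w^{-\beta}$.
\end{dfn}

The measure $G_{q,A}$ has mean zero and covariance $A$. It is a Student distribution with $2/(q-1)$ degrees of freedom if $q>1$, and it is supported on an ellipsoid if $q<1$. Note that its exponent is shifted by $d/2$ relative to the usual indexing of $q$-Gaussians.

A linear change of variables makes two positive definite covariances equal (Lemma \ref{lem;affine}). The following theorem therefore solves \eqref{ROT} between any two of these measures with the given $q$.

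\begin{thm}[Closed form]\label{thm;closed}
Assume \eqref{range}, and let $G=G_{q,A}$ and $\ep>0$. For $T\ne0$ with the sign of $q-1$, let $B$ be the positive definite solution of $B^{-1}-B=TS$, and put
\[
 u(r)=Tr^{q-1},\qquad \omega(r)=\det\big(I+(u(r)S)^{-1}B\big)^{-1/2},\qquad \Theta=\int_0^1\omega(r)\,dr .
\]
There exists $T$ such that
\begin{equation}\label{scalar}
 T\,\Theta^{q-1}=q'\ep .
\end{equation}
For this $T$, the unique minimizer of \eqref{ROT} with $\mu_1=\mu_2=G$ is given by
\begin{equation}\label{plan}
 \frac{d\pi}{d(G\otimes G)}(x,y)=\frac1\Theta\Big[1+\frac{2x\cdot y-x\cdot Bx-y\cdot By}{T}\Big]_+^{\frac1{q-1}},
\end{equation}
and
\begin{equation}\label{value}
 \E(G)=\frac1\Theta\int_0^1\Big\{u+\tr\big[A\big(2I-B-(B+uS)^{-1}\big)\big]\Big\}\,\omega\,dr-\frac{\ep}{q-1}.
\end{equation}
\end{thm}

\begin{rem}
The same matrix equation appears in the closed form for KL regularization between Gaussians \cite{JMPC}. Tong--Kobayashi \cite{TK} treat $q$-normal marginals with the Tsallis entropy relative to the Lebesgue measure, which for $q\neq1$ is a different problem from \eqref{ROT}.
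\end{rem}

\begin{thm}[Extremality of $q$-Gaussians]\label{thm;extremal}
Assume \eqref{range}. Let $\ep>0$, and let $A_1,A_2$ be positive definite.
\begin{enumerate}
\item[\rm(i)] If $q<1$, then all $\mu_1,\mu_2\in\mathcal P_2(\R^d)$ with $\Cov(\mu_i)\le A_i$ satisfy
\begin{equation}\label{extremal}
 \E(\mu_1,\mu_2)\le\E(G_{q,A_1},G_{q,A_2}).
\end{equation}
Equality holds if and only if each $\mu_i$ is a translate of $G_{q,A_i}$. Moreover, $\W=\E(G_{q,I/d})$.
\item[\rm(ii)] If $1<q<2$, then \eqref{extremal} fails for some $\mu_1,\mu_2$ with smooth positive densities and $\Cov(\mu_i)=A_i$.
\end{enumerate}
\end{thm}

The next theorem identifies what replaces the $q$-Gaussians when $q>1$.

\begin{dfn}[Packing numbers]
For a bounded set $\Omega\subset\R^d$, let $N(\Omega,\delta)$ be the largest number of points of $\Omega$ with mutual distances at least $\delta$. We write $N_d(\delta)$ when $\Omega$ is the closed unit ball, and put
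\[
 \Lambda_{q,d}(\ep)=\sup_{\delta>0}\min\big\{\delta^2,\ \ep N_d(\delta)^{q-1}\big\},\qquad
 \Delta_d=\lim_{\delta\to0}\Big(\frac\delta2\Big)^dN_d(\delta).
\]
\end{dfn}

It is classical that this limit exists and is the maximal density of a packing of $\R^d$ by congruent balls (see \cite{CS} for background).

\begin{thm}[Worst-case error and packings]\label{thm;packing}
Let $1<q<2$. There is a constant $C_q\geq1$, depending only on $q$, such that for all $d\ge1$, $\ep>0$ and $0<\eta<1$,
\[
 (1-\eta)\,\Lambda_{q,d}(\ep/C)\le\W+\frac\ep{q-1}\le(1+\eta)\,\Lambda_{q,d}(C\ep),\qquad C=C_q\eta^{-2q}.
\]
The lower bound is obtained from uniform distributions on packings.
\end{thm}

\begin{rem}
Since $N_d(\delta)\le(4/\delta)^d$ for $\delta\le2$, we have $\Lambda_{q,d}(\ep)\le\max\{\ep,16\ep^\theta\}$. Thus, for $1<q<2$ and $\ep\le1$, the error $\W$ is at most $\ep^\theta$ times a constant that does not depend on the dimension. No moment beyond the second is needed.
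\end{rem}

\begin{thm}[Sharp uniform convergence rate]\label{thm;sharp}
Let $1<q<2$ and $M=d/(2s-2)$. The limits
\[
 K_{q,d}=\lim_{\ep\to0}\ep^{-\theta}\,\W,\qquad K^G_{q,d}=\lim_{\ep\to0}\ep^{-\theta}\E(G_{q,I/d})
\]
exist, and in every dimension
\begin{equation}\label{gap}
 \frac{(1+M)\beta}{\beta+1}\Big(\frac{\beta\,(q')^{s}}{s\,M^{d/2}}\Big)^{1/\beta}=K^G_{q,d}<K_{q,d}<\infty .
\end{equation}
As $d\to\infty$ with $q$ fixed, $K^G_{q,d}\to1$, whereas
\begin{equation}\label{sphere}
 K_{q,d}=4\,\Delta_d^{2/d}\Big(1+O\Big(\frac{\log d}{d}\Big)\Big).
\end{equation}
\end{thm}

\begin{rem}
By \eqref{sphere}, finding the optimal constant in high dimension for a single $q\in(1,2)$ is equivalent to finding the exponential rate of the sphere packing density. In particular, $K_{q,d}/K^G_{q,d}\to1$ if and only if $\Delta_d=2^{-d+o(d)}$, that is, if and only if Minkowski's lower bound has the correct exponential order. The Kabatiansky--Levenshtein bound $\Delta_d\le2^{-0.599d+o(d)}$ \cite{KL} gives $\limsup_{d\to\infty}K_{q,d}<1.75$.
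\end{rem}

\begin{rem}
The constant $K_{q,d}$ cannot be read off from the known asymptotics for fixed marginals. Let $\mu_i$ be centered, with densities $g_i$, variances at most one and Brenier map $\nabla\varphi$. Under the assumptions of \cite[Theorem 2.1]{CGN}, $\ep^{-\theta}\E(\mu_1,\mu_2)$ converges to a constant depending on $q,d$ times
\[
 \int\big(g_1\cdot g_2\circ\nabla\varphi\big)^{-\frac1{2\beta}}\,d\mu_1\le\prod_{i=1}^2\Big(\int g_i^{1-\frac1\beta}\,dx\Big)^{1/2}.
\]
With $w$ associated to $A=I/d$, H\"older's inequality gives $\int g_i^{1-1/\beta}\le(\int g_iw)^{1-1/\beta}(\int w^{1-\beta})^{1/\beta}$. Both inequalities are equalities for $\mu_1=\mu_2=G_{q,I/d}$. Hence the limit is at most $K^G_{q,d}$ for every such fixed pair.
\end{rem}

Finally, the restriction $q<2$ is necessary. A related failure at $q=2$, namely an infinite asymptotic constant for certain fixed marginals, is noted in \cite[Remark 2.3]{CGN}.

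\begin{prop}\label{prop;two}
If $q\ge2$, then $\W=2$ for all $\ep>0$ and $d\ge1$.
\end{prop}

All of these results come from one observation. If the dual functional is maximized over the marginal as well as the potential, it becomes the ground state problem for particles $(x,a)\in\R^d\times\R$ that interact through a power of $a+b-|x-y|^2$. The interaction is positive definite for $q<1$, and it is a soft-sphere repulsion of finite range for $q>1$.

Section \ref{prelim} reduces the problem to equal marginals and prepares the duality and an integral formula. Theorem \ref{thm;closed} is proved in Section \ref{sec;closed}, and Theorem \ref{thm;extremal} in Section \ref{sec;extremal}. Section \ref{sec;packing} contains the proofs of Theorem \ref{thm;packing} and Proposition \ref{prop;two}, and Section \ref{sec;sharp} that of Theorem \ref{thm;sharp}.

\section{Preliminaries}\label{prelim}

\subsection{Reduction to equal marginals}

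\begin{lem}\label{lem;affine}
Let $L$ be positive definite. Translations of the marginals and the change of variables $(x,y)\mapsto(Lx,L^{-1}y)$ preserve $\E$ and map minimizers of \eqref{ROT} to minimizers. Given positive definite $A_1,A_2$, one can choose $L$ with $LA_1L=L^{-1}A_2L^{-1}$.
\end{lem}

\begin{proof}
These maps preserve $D_q$. They change the cost by a function of $x$ plus a function of $y$, whose integral is the same for all couplings. For the last claim, take $L^2=A_1^{-1/2}(A_1^{1/2}A_2A_1^{1/2})^{1/2}A_1^{-1/2}$.
\end{proof}

The data processing inequality states that $D_q(\mu,\nu)$ does not increase when the same Markov kernel is applied to $\mu$ and $\nu$ (see \cite{EN22,SY}). It is Jensen's inequality for the convex function $f_q$, so it also holds for $q<1$. The next lemma combines the shadows of \cite{EN22} with Minty's midpoint coordinates and martingale quantization, which were used for convergence rates in \cite{CPT,EN24}.

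\begin{lem}\label{lem;midpoint}
Let $\mu_1,\mu_2\in\mathcal P_2(\R^d)$ be centered, let $(X_1,X_2)$ be optimal for $\mathrm{OT}(\mu_1,\mu_2)$, and let $\rho$ be the law of $Y=(X_1+X_2)/2$. Then
\begin{equation}\label{cov}
 \Cov(\rho)+\tfrac14\Cov(X_1-X_2)=\tfrac12\big(\Cov(\mu_1)+\Cov(\mu_2)\big).
\end{equation}
There are centered, finitely supported probability measures $\rho_n$ such that $\Cov(\rho_n)\le\Cov(\rho)$, $\rho_n\to\rho$ narrowly, and
\[
 \E(\mu_1,\mu_2)\le\E(\rho)\le\liminf_{n\to\infty}\E(\rho_n).
\]
\end{lem}

\begin{proof}
Formula \eqref{cov} is the parallelogram identity. By convexity, $\E(\rho)$ is an infimum over symmetric couplings $\pi$. Let $(Y,Y')$ have such a law. Using the conditional law of $(X_1,X_2)$ given $Y$, draw $(X_1,X_2)$ from $Y$ and $(X_1',X_2')$ from $Y'$, conditionally independently. The law $\tilde\pi$ of $(X_1,X_2')$ belongs to $\Pi(\mu_1,\mu_2)$, and data processing gives $D_q(\tilde\pi,\mu_1\otimes\mu_2)\le D_q(\pi,\rho\otimes\rho)$. By symmetry and the inequality $\xi\cdot\xi'\le|\xi+\xi'|^2/4$,
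\[
 \Ex|X_1-X_2'|^2-\Ex|X_1-X_2|^2=\Ex\big[(X_1-X_1')\cdot(X_2-X_2')\big]\le\Ex|Y-Y'|^2 .
\]
This proves $\E(\mu_1,\mu_2)\le\E(\rho)$.

Next, let $Y_n$ be the conditional expectations of $Y$ along an increasing sequence of finite $\sigma$-fields generating $\sigma(Y)$, and let $\rho_n$ be their laws. Then $Y_n\to Y$ in $L^2$ and $\Cov(\rho_n)\le\Cov(\rho)$. Given a coupling in $\Pi(\rho_n,\rho_n)$, apply the conditional law of $Y$ given $Y_n$ independently to both coordinates. The result lies in $\Pi(\rho,\rho)$, and its relative entropy is no larger. Since $\Ex[Y\,|\,Y_n]=Y_n$, the cost increases by exactly $2\Ex|Y-Y_n|^2$, which tends to zero.
\end{proof}

\subsection{The dual problem as a particle system}

We use the convention $t_+^{q'}=\infty$ for $t\le0$ when $q<1$. For $z\in\R$,
\begin{equation}\label{young}
 \inf_{h\ge0}\{\ep s h^q-zh\}=-\ep\Big(\frac{z}{\ep q'}\Big)_+^{q'}.
\end{equation}
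When the infimum is finite, it is attained at $h=(z/(\ep q'))_+^s$. For a probability measure $m$ on $\R^d\times\R$, with coordinates $(x,a)$ and $a\in L^1(m)$, define
\[
 J(m)=2\int a\,dm-\iint k\,dm\,dm-s\ep,\qquad
 k\big((x,a),(y,b)\big)=\ep\Big(\frac{a+b-|x-y|^2}{\ep q'}\Big)_+^{q'} .
\]
For a function $a\in L^1(\rho)$, we write $\rho^a$ for the image of $\rho$ under $x\mapsto(x,a(x))$.

\begin{lem}\label{lem;dual}
Let $\rho\in\mathcal P_2(\R^d)$.
\begin{enumerate}
\item[\rm(a)] If $m$ has first marginal $\rho$, then $\E(\rho)\ge J(m)$.
\item[\rm(b)] Suppose that $J(\rho^a)$ is finite and that
\[
 h(x,y)=\Big(\frac{a(x)+a(y)-|x-y|^2}{\ep q'}\Big)_+^s
\]
is the density, with respect to $\rho\otimes\rho$, of a coupling in $\Pi(\rho,\rho)$. Then this coupling is the unique minimizer, and $\E(\rho)=J(\rho^a)$.
\item[\rm(c)] If $\rho$ is finitely supported, then $\E(\rho)=J(\rho^a)$ for some $a$. If $q<1$, this $a$ is negative on the support of $\rho$.
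\end{enumerate}
\end{lem}

\begin{proof}
Put $z=a(x)+a(y)-|x-y|^2$. For a coupling with density $h$, the objective in \eqref{ROT} equals
\[
 2\int a\,d\rho-s\ep+\iint(\ep sh^q-zh)\,d\rho\,d\rho .
\]
Hence \eqref{young} gives (a) for $m=\rho^a$, and it gives (b), uniqueness being due to strict convexity. For general $m$, replace $a$ by its conditional mean given $x$. This does not decrease $J$, because $k$ is convex in $(a,b)$.

In (c) we have a finite-dimensional convex program with affine constraints and the strictly positive feasible point $h=1$. Lagrange multipliers $a_1,a_2$ for the two marginal constraints therefore exist, with no duality gap \cite[Theorem 28.2]{Ro}. The dual function is concave and symmetric, so both may be replaced by $a=(a_1+a_2)/2$. If $q<1$, finiteness of the diagonal terms forces $a<0$.
\end{proof}

\subsection{An integral formula for two quadratic polynomials}

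The following identity is a variant of the classical formulas for potentials of inhomogeneous ellipsoids \cite{Dy}.

\begin{lem}\label{lem;quadric}
Let $P_1,P_2$ be quadratic polynomials on $\R^d$ with Hessians $-2M_1$ and $2M_2$, where $M_1,M_2$ are positive definite. Assume that $\Omega=\{P_1>0\}$ is nonempty and that $P_2>0$ on $\overline\Omega$. Then the convex function $\psi(v)=\max_{\R^d}(P_1-vP_2)$, $v\geq0$, has a first zero $v_1>0$ and is positive on $[0,v_1)$. If $\alpha>-1$, $\gamma>0$ and $e=\alpha-\gamma+d/2\ge0$, then
\[
 \int_\Omega P_1^\alpha P_2^{-\gamma}\,dy=\frac{\pi^{d/2}\,\Gamma(\alpha+1)}{\Gamma(\gamma)\Gamma(e+1)}\int_0^{v_1}\frac{v^{\gamma-1}\psi(v)^e}{\sqrt{\det(M_1+vM_2)}}\,dv .
\]
\end{lem}

\begin{proof}
Let $v_1=\max_{\overline\Omega}P_1/P_2$. For $0<v<v_1$, the convex set $\{P_1-vP_2>0\}$ meets $\Omega$ and misses $\partial\Omega$, so it is contained in $\Omega$. Thus $\psi(v)=\max_{\overline\Omega}(P_1-vP_2)>0$, and $\psi(v_1)=0$ by continuity.

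Suppose first that $\alpha>\gamma$. On $\Omega$, the beta integral gives
\[
 P_1^\alpha P_2^{-\gamma}=\frac{\Gamma(\alpha+1)}{\Gamma(\gamma)\Gamma(\alpha-\gamma+1)}\int_0^{v_1}v^{\gamma-1}(P_1-vP_2)_+^{\alpha-\gamma}\,dv .
\]
For $0<v<v_1$, the inclusion above and completion of the square give
\[
 \int_\Omega(P_1-vP_2)_+^{\alpha-\gamma}\,dy=\frac{\pi^{d/2}\,\Gamma(\alpha-\gamma+1)}{\Gamma(e+1)}\,\frac{\psi(v)^e}{\sqrt{\det(M_1+vM_2)}}.
\]
The formula follows for $\alpha>\gamma$. Both of its sides are holomorphic in $\alpha$ on the half-plane $\operatorname{Re}\alpha>\max\{-1,\gamma-d/2\}$, so it holds there. The case $e=0$ follows by dominated convergence.
\end{proof}

\section{Tsallis entropic regularized optimal transport between $q$-Gaussians}\label{sec;closed}

In this section we assume \eqref{range} and prove Theorem \ref{thm;closed}. The matrix $B=(I+T^2S^2/4)^{1/2}-TS/2$ commutes with $S$. Since $TS$ is positive definite, $0<B<I$.

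We first solve \eqref{scalar}. The function $|T|\Theta^{q-1}$ is continuous in $T$. It tends to infinity with $|T|$, because $\Theta\to1$. If $q>1$, it is increasing and at most $T$. If $q<1$, it equals $(|T|^s\Theta)^{q-1}$, and a change of variable gives
\[
 |T|^s\Theta\ge\int_0^{|T|^s}\det\big(I-r^{1-q}S^{-1}\big)^{-1/2}\,dr\to\infty\quad\text{as }T\to0,
\]
since $(1-q)d/2\le1$. In both cases $|T|\Theta^{q-1}\to0$ as $T\to0$, so \eqref{scalar} has a solution. We fix one, and note that $(T/(\ep q'))^s=1/\Theta$.

The candidate for the optimal potential is
\begin{equation}\label{astar}
 a_*(x)=\frac T2+x\cdot(I-B)x=\frac T2\Big(1+2x\cdot SB(I+B)^{-1}x\Big),
\end{equation}
where we used $I-B^2=TSB$. If $q<1$, then $a_*<0$ on $\{w\ge0\}$, because $2B(I+B)^{-1}<I$. Put $m_*=G^{a_*}$ and
\begin{align}
 U(x,a)&=\int k\big((x,a),\cdot\big)\,dm_*,\notag\\
 Q(x)&=\frac1\Theta\int_0^1\Big\{u-\frac T2+x\cdot\big(I-(B+uS)^{-1}\big)x\Big\}\,\omega\,dr .\label{Q}
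\end{align}

\begin{prop}\label{prop;potential}
Let $h$ be the right-hand side of \eqref{plan}. If $w(x)>0$, then
\begin{equation}\label{EL}
 \int h(x,y)\,dG(y)=1\qquad\text{and}\qquad a_*(x)-U(x,a_*(x))=Q(x).
\end{equation}
If $q<1$, then in addition
\begin{equation}\label{frostman}
 a-U(x,a)\le Q(x)\qquad\text{for all }x\in\R^d,\ a<0 .
\end{equation}
\end{prop}

\begin{proof}
Let $P(y)=a+a_*(y)-|x-y|^2$, and for $r>0$ let
\[
 g(r)=\max_{y\in\R^d}\{P(y)-u(r)w(y)\}=a+\frac T2-u-x\cdot\big(I-(B+uS)^{-1}\big)x .
\]
By the definition of $Q$,
\begin{equation}\label{meang}
 \frac1\Theta\int_0^1g\,\omega\,dr=a-Q(x).
\end{equation}
Since $B=(B+TS)^{-1}$, we may also write
\begin{equation}\label{factor}
 g(r)=a-a_*(x)+(T-u)\big(1+x\cdot SB(B+uS)^{-1}x\big).
\end{equation}
For $0<r<1$ we have $T-u>0$. The last factor in \eqref{factor} is positive if $q>1$. It is also positive if $q<1$, $r\le1$ and $a_*(x)<0$. Indeed, in that case $B(B+uS)^{-1}\le B^2\le2B(I+B)^{-1}$, so by \eqref{astar} the factor is at least $2a_*(x)/T>0$.

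Assume now that either $q>1$ and $a=a_*(x)$, or $q<1$ and $a<0$. We claim that $g$ has a first zero $r_1$, that $g>0$ on $(0,r_1)$, and that
\begin{equation}\label{moments}
 \int\Big(\frac PT\Big)_+^{s}dG=\int_0^{r_1}\omega\,dr,\qquad
 \int\Big(\frac PT\Big)_+^{q'}dG=\frac{q'}{T}\int_0^{r_1}g\,\omega\,dr .
\end{equation}
The normalizing constant of $G$ is
\begin{equation}\label{Z}
 Z=\frac{\pi^{d/2}}{\sqrt{|\det S|}}\times
 \begin{cases}\Gamma(s)/\Gamma(\beta)&\text{if }q>1,\\ \Gamma(1-\beta)/\Gamma(1-s)&\text{if }q<1.\end{cases}
\end{equation}
Let $e\in\{0,1\}$. If $q>1$, then $\max P=Tw(x)>0$. Lemma \ref{lem;quadric} with $(P_1,P_2,\alpha,\gamma)=(P,w,s+e,\beta)$ gives
\[
 \int P_+^{s+e}\,dG=(q')^e\int_0^{v_1}\frac{\psi(v)^e\,s\,v^{s-1}}{\sqrt{\det(I+(vS)^{-1}B)}}\,dv .
\]
The substitution $v=u(r)$, for which $v^s=T^sr$ and $\psi(v)=g(r)$, proves the claim. If $q<1$, then $-P>0$ on $\{w\ge0\}$. Lemma \ref{lem;quadric} with $(P_1,P_2,\alpha,\gamma)=(w,-P,-\beta,-s-e)$ gives
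\[
 \int(-P)^{s+e}\,dG=|q'|^e\int_0^{v_1}\frac{(\psi(v)/v)^e\,|s|\,v^{-s-1}}{\sqrt{\det(I-vS^{-1}B)}}\,dv .
\]
Here we substitute $v=-1/u(r)$, for which $v^{-s}=|T|^sr$ and $\psi(v)=vg(r)$. This proves the claim in both cases.

By \eqref{moments} and \eqref{scalar},
\begin{equation}\label{Uformula}
 U(x,a)=\frac1\Theta\int_0^{r_1}g\,\omega\,dr .
\end{equation}
If $w(x)>0$ and $a=a_*(x)$, then $r_1=1$ by \eqref{factor}, and $h(x,\cdot)=\Theta^{-1}(P/T)_+^s$. Thus \eqref{EL} follows from \eqref{meang}, \eqref{moments} and \eqref{Uformula}.

For \eqref{frostman} it suffices to show that $\int_0^{r_1}g\omega\,dr\ge\int_0^1g\omega\,dr$. If $a\le a_*(x)$, then $g(1)\le0$. Hence $r_1\le1$, and the convexity of $\psi$ gives $g\le0$ on $[r_1,1]$. If $a>a_*(x)$, then $a_*(x)<0$, so $g>0$ on $(0,1]$ by \eqref{factor}. Hence $r_1>1$, and $g\ge0$ on $[1,r_1]$. The inequality holds in both cases.
\end{proof}

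\begin{proof}[Proof of Theorem \ref{thm;closed}]
By \eqref{EL} and symmetry, $h$ is the density of a coupling. By \eqref{scalar}, it has the form required in Lemma \ref{lem;dual}(b), with $a=a_*$. Moreover, \eqref{EL} shows that
\[
 J(m_*)=\int(a_*+Q)\,dG-s\ep,
\]
which is finite. Therefore the coupling is the unique minimizer and $\E(G)=J(m_*)$. Inserting \eqref{astar} and \eqref{Q} gives \eqref{value}.
\end{proof}

\section{Extremality of $q$-Gaussians}\label{sec;extremal}

In this section we prove Theorem \ref{thm;extremal}. By Lemma \ref{lem;affine}, we may assume that the marginals are centered and that $A_1=A_2=A$. We keep the notation of Section \ref{sec;closed}. Both parts rest on the expansion
\begin{equation}\label{expand}
 J(m)-\E(G)=2\int(a-U)\,d(m-m_*)-\mathcal I(m-m_*),\qquad \mathcal I(\zeta)=\iint k\,d\zeta\,d\zeta .
\end{equation}
The use of a positive definite kernel in part (i) parallels the convexity argument of Feydy et al.\ \cite{Fe} for KL self-transport.

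\begin{proof}[Proof of Theorem \ref{thm;extremal}\,{\rm(i)}]
Here $q'<0$. For $a,b<0$ and a constant $c>0$,
\begin{equation}\label{laplace}
 k\big((x,a),(y,b)\big)=c\int_0^\infty t^{-q'-1}e^{ta}e^{tb}e^{-t|x-y|^2}\,dt .
\end{equation}
Gaussian kernels are positive definite, so $\mathcal I\ge0$ on finite signed measures with compact support in $\{a<0\}$. For $r\le1$ we have $B+uS\ge B+TS=B^{-1}>I$. Hence $Q$ is a constant plus a positive definite quadratic form.

Take $\rho$ and $\rho_n$ from Lemma \ref{lem;midpoint}, so that $\Cov(\rho_n)\le A$. By Lemma \ref{lem;dual}(c), $\E(\rho_n)=J(m_n)$, where $m_n=\rho_n^{a_n}$ and $a_n<0$. Now \eqref{EL}, \eqref{frostman} and \eqref{expand} give
\begin{equation}\label{deficit}
 \E(\rho_n)-\E(G)+\mathcal I(m_n-m_*)\le2\int Q\,d(\rho_n-G)\le0 .
\end{equation}
Together with Lemma \ref{lem;midpoint}, this proves \eqref{extremal}. If $A=I/d$, then $Q$ is radial, and the last inequality in \eqref{deficit} only requires $\tr\Cov(\rho_n)\le1$. Thus $\W=\E(G_{q,I/d})$.

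Suppose that equality holds in \eqref{extremal}. Then $\mathcal I(m_n-m_*)\to0$. By \eqref{laplace}, along a subsequence and for almost every $t>0$, the energy of $e^{ta_n}\rho_n-e^{ta_*}G$ for the kernel $e^{-t|x-y|^2}$ tends to zero. Fix such a $t$. Since $e^{ta_n}\rho_n\le\rho_n$, these measures have a narrow limit point $\sigma\le\rho$. The Gaussian energy passes to this limit, and it vanishes only at the zero measure, as one sees by the Fourier transform. Hence $e^{ta_*}G=\sigma\le\rho$. Letting $t\to0$ gives $G\le\rho$, and so $\rho=G$. Finally, \eqref{cov} forces $X_1=X_2$, that is, $\mu_1=\mu_2=G$. The converse follows from Lemma \ref{lem;affine}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm;extremal}\,{\rm(ii)}]
On the graph of $a_*$, the kernel $k$ is a positive multiple of $P_+^{q'}$, where
\[
 P(x,y)=T+2x\cdot y-x\cdot Bx-y\cdot By .
\]
Since $P(x,x)>0$, the function $P_+^{q'}$ is smooth near the diagonal. Choose $\bar y$ with $\bar y\cdot B\bar y=T$. Then $P(0,\bar y)=0$, and both $\nabla_xP$ and $\nabla_yP$ are nonzero at $(0,\bar y)$. Choose $\xi,\xi'$ with $\xi\cdot\nabla_xP=\xi'\cdot\nabla_yP=1$ at this point. Fix an integer $n\ge3$ with $2n>q'$. For $t>0$, put
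\[
 x_i=(\tfrac12-i)t\xi,\qquad y_i=\bar y-it\xi',\qquad \zeta=\sum_{i=0}^n(-1)^i\binom ni(\delta_{x_i}-\delta_{y_i}).
\]
The measure $\zeta$ annihilates all polynomials of degree at most two.

In $\iint P_+^{q'}d\zeta\,d\zeta$, the sums over the pairs $(x_i,x_j)$ and $(y_i,y_j)$ are differences of order $2n$ of a smooth function, so they are $O(t^{2n})$. On the other hand, $P(x_i,y_j)=(\frac12-i-j)t+O(t^2)$, which for small $t$ is positive only when $i=j=0$. Therefore
\[
 \iint P_+^{q'}\,d\zeta\,d\zeta=O(t^{2n})-2(t/2)^{q'}(1+o(1))<0
\]
for small $t$. Fix such a $t$, and replace $\zeta$ by its convolution with a mollifier of sufficiently small support. It still annihilates quadratic polynomials, and its energy is still negative.

For small $\tau>0$, the measure $\rho=G+\tau\zeta$ is a probability measure with a smooth positive density, mean zero and covariance $A$. Take $m=\rho^{a_*}$ in \eqref{expand}. The linear term equals $2\tau\int Q\,d\zeta=0$ by \eqref{EL}, while $\mathcal I(m-m_*)<0$. Hence $\E(\rho)\ge J(m)>\E(G)$.
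\end{proof}

\section{The worst-case error and packing numbers}\label{sec;packing}

From now on $1<q<2$, except in the proof of Proposition \ref{prop;two}. Thus $s>1$. We write $C_q$ for constants that depend only on $q$ and may change from line to line.

A \emph{configuration} is a finitely supported nonnegative measure $m$ on $\R^d\times\R$, of any total mass. For $\lambda\ge0$, put
\[
 \Phi_\lambda(m)=2\int(a-\lambda)\,dm-\iint\big(a+b-|x-y|^2\big)_+^{q'}\,dm\,dm .
\]
Let $H(\Omega,\lambda)\geq 0$ be the supremum of $\Phi_\lambda$ over configurations on $\Omega\times\R$. Since the interaction is nonnegative, $\Phi_\lambda$ is subadditive in $m$, and deleting the atoms with $a<\lambda$ does not decrease it.

Set $\kappa=\ep^{-s}(q')^{-q'}$. Then $J(m)+s\ep=\kappa^{-1}\Phi_0(\kappa m)$ for configurations of mass one. Lemmas \ref{lem;midpoint} and \ref{lem;dual} therefore give
\begin{equation}\label{V}
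 V:=\W+s\ep=\sup\Big\{\frac{\Phi_0(\kappa m)}\kappa:\ m\text{ a configuration of mass }1,\ \int|x|^2dm\le1\Big\}.
\end{equation}
For any countable partition $\{\Omega_i\}$ of $\R^d$ and any $\lambda_i>0$, subadditivity yields
\begin{equation}\label{local}
 \frac{\Phi_0(\kappa m)}\kappa\le2\sum_i\lambda_i\,m(\Omega_i\times\R)+\frac1\kappa\sum_iH(\Omega_i,\lambda_i).
\end{equation}

Packing numbers enter through the theorem of Motzkin--Straus \cite{MS}. It states that if a finite graph has adjacency matrix $\mathsf A$ and independence number $\alpha$, then $p\cdot(I+\mathsf A)p\ge(\sum_ip_i)^2/\alpha$ for every vector $p\ge0$.

\begin{lem}\label{lem;MS}
Let $\Omega$ be bounded, $\lambda>0$ and $0<\eta<1$, and let $j_0\ge0$ be an integer. Every configuration $m$ on $\Omega\times[2^{j_0}\lambda,\infty)$ satisfies
\[
 \Phi_\lambda(m)\le C_q\,2^{-j_0(s-1)}\eta^{-q'}\lambda^{1-s}\,N\big(\Omega,\sqrt{2(1-\eta)\lambda}\big).
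\]
With $j_0=0$, the right-hand side is an upper bound for $H(\Omega,\lambda)$.
\end{lem}

\begin{proof}
Write $N$ for the packing number in the statement. Let $m_j$ be the part of $m$ with $2^j\lambda\le a<2^{j+1}\lambda$, and let $|m_j|$ be its mass. Join two distinct atoms of $m_j$ when $|x-y|^2<2(1-\eta)\lambda$. This graph has independence number at most $N$. For equal or adjacent atoms, $a+b-|x-y|^2\ge2^{j+1}\eta\lambda$. Hence
\[
 \Phi_\lambda(m_j)\le2\cdot2^{j+1}\lambda\,|m_j|-(2^{j+1}\eta\lambda)^{q'}\frac{|m_j|^2}N\le\eta^{-q'}(2^{j+1}\lambda)^{1-s}N .
\]
Since $s>1$, we can sum over $j\ge j_0$. For the last claim, first delete the atoms with $a<\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm;packing}]
For the lower bound, let $C\ge1/\eta$ and $\delta^2<\Lambda_{q,d}(\ep/C)$. Since $N_d$ is nonincreasing, $N_d(\delta)>(C\delta^2/\ep)^s$. Take $N_d(\delta)$ points $x_i$ of the unit ball with mutual distances at least $\delta$, and let $m$ be the uniform distribution on the atoms $(x_i,\delta^2/2)$. Distinct atoms do not interact, so \eqref{V} gives
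\[
 V\ge\delta^2-\frac{\kappa\,\delta^{2q'}}{N_d(\delta)}\ge\delta^2(1-C^{-s})\ge(1-\eta)\delta^2 .
\]
Now let $\delta^2\uparrow\Lambda_{q,d}(\ep/C)$.

For the upper bound, let $0<\eta\le1/2$ and $\delta>0$. For $i\ge0$, put
\[
 R_i^2=\eta(1+\eta)^i,\qquad \lambda_i=\frac{\delta^2R_i^2}{2(1-\eta)} .
\]
Let $\Omega_0=\{|x|\le R_0\}$ and $\Omega_i=\{R_{i-1}<|x|\le R_i\}$ for $i\geq1$. On $\Omega_i$ we have $R_i^2\le\eta+(1+\eta)|x|^2$. For $m$ as in \eqref{V}, the first term on the right of \eqref{local} is thus at most
\[
 \delta^2\,\frac{1+2\eta}{1-\eta}\le(1+6\eta)\delta^2 .
\]
Moreover, $N(\Omega_i,\delta R_i)\le N_d(\delta)$ and $\sum_i\lambda_i^{1-s}\le C_q\eta^{-s}\delta^{2-2s}$. By Lemma \ref{lem;MS},
\[
 V\le\delta^2\Big[1+6\eta+C_q\,\eta^{-2s-1}\Big(\frac\ep{\delta^2}\Big)^sN_d(\delta)\Big].
\]
If $\delta^2>\Lambda_{q,d}(C\ep)$, then $(\ep/\delta^2)^sN_d(\delta)\le C^{-s}$. Hence $V\le(1+7\eta)\Lambda_{q,d}(C\ep)$ whenever $C^s\ge C_q\eta^{-2s-2}$. Since $(2s+2)/s=2q$, replacing $\eta$ by $\eta/7$ completes the proof.
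\end{proof}

\begin{proof}[Proof of Proposition \ref{prop;two}]
Lemma \ref{lem;midpoint} and the product coupling give $\W\le2$. For $R>1$ and an integer $n\geq1$, put $p_j=R^{-2j}/n$ for $1\le j\le n$. Let $\rho$ be the measure on a coordinate axis with mass $p_j/2$ at each of $\pm R^j$ and the remaining mass at the origin. It has mean zero and variance one.

Let $\pi\in\Pi(\rho,\rho)$ have density $h$. Put $D=D_q(\pi,\rho\otimes\rho)$ and $\pi_{jl}=\pi(|x|=R^j,|y|=R^l)$. The Cauchy--Schwarz inequality and $f_q\ge f_2$ give
\[
 \sum_j\frac{\pi_{jj}^2}{p_j^2}\le\iint h^2\,d\rho\,d\rho\le1+D .
\]
Consequently,
\[
 \int x\cdot y\,d\pi\le\sum_{j,l}R^{j+l}\pi_{jl}\le\frac2R+\frac1n\sum_j\frac{\pi_{jj}}{p_j}\le\frac2R+\sqrt{\frac{1+D}n},
\]
and hence
\[
 \int|x-y|^2\,d\pi+\ep D\ge2-\frac4R-\frac2{\sqrt n}-\frac1{n\ep}.
\]
Letting $R,n\to\infty$ gives $\W\ge2$.
\end{proof}

\section{The sharp uniform convergence rate}\label{sec;sharp}

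In this section we prove Theorem \ref{thm;sharp}. We first solve a problem on large cubes and then patch rescaled cubes together, following the scheme of the proof of Zador's quantization theorem (see \cite{GL}).

Let $G=G_{q,I/d}$. Then $w=1+M|x|^2$ and, with $Z$ as in \eqref{Z},
\[
 \int w^{-\beta}\,dx=Z,\qquad\int w^{1-\beta}\,dx=(1+M)Z .
\]
Put $H(\ell)=H([0,\ell)^d,1)$. This function is finite by Lemma \ref{lem;MS}. It is nondecreasing, and $H(n\ell)\le n^dH(\ell)$ for positive integers $n$ by subadditivity. Therefore
\[
 p_*:=\lim_{\ell\to\infty}\frac{H(\ell)}{\ell^d}=\inf_{\ell>0}\frac{H(\ell)}{\ell^d}<\infty .
\]
To \emph{rescale} a configuration by $\lambda>0$ means to apply $(x,a)\mapsto(\sqrt\lambda\,x,\lambda a)$ and to multiply all masses by $\lambda^{-s}$. The rescaled configuration $m^\lambda$ satisfies $\Phi_\lambda(m^\lambda)=\lambda^{1-s}\Phi_1(m)$. Thus, for a half-open cube $\Omega$ of side $\ell$,
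\begin{equation}\label{scaling}
 H(\Omega,\lambda)=\lambda^{1-s}H(\ell/\sqrt\lambda).
\end{equation}
For $p>0$, define the strictly increasing function
\[
 F(p)=(1+M)\min_{t>0}\big\{2t+pZt^{1-\beta}\big\}=(1+M)\frac{2\beta}{\beta-1}\Big(\frac{(\beta-1)pZ}2\Big)^{1/\beta}.
\]

The next lemma shows that a periodic modulation improves on a constant density. The mechanism, a negative Fourier mode of the interaction, is the criterion of Likos et al.\ \cite{Li} for the formation of cluster crystals.

\begin{lem}\label{lem;mode}
We have $p_*>0$ and
\[
 F(p_*)>\frac{(1+M)\beta}{\beta+1}\Big(\frac{\beta}{s\,q'M^{d/2}}\Big)^{1/\beta}.
\]
\end{lem}

\begin{proof}
Let $a=(\beta+1)/(\beta-1)$ and $\phi(x)=(2a-|x|^2)_+^{q'}$. The Fourier transform $\hat\phi(\xi)=\int\phi(x)\cos(\xi\cdot x)\,dx$ is a positive multiple of $|\xi|^{-\beta-1}\mathrm J_{\beta+1}(\sqrt{2a}\,|\xi|)$, where $\mathrm J$ denotes the Bessel function \cite[Chapter IV, Theorem 4.15]{SW}. Hence $-\hat\phi(0)\le\hat\phi(\xi)<0$ for some $\xi\ne0$.

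For $n>0$, consider the measure $n(1+\cos\xi\cdot x)\,dx\otimes\delta_a$ on $[0,\ell)^d\times\R$. Approximating it narrowly by configurations and then letting $\ell\to\infty$, we obtain
\[
 p_*\ge2n(a-1)-n^2\big(\hat\phi(0)+\tfrac12\hat\phi(\xi)\big).
\]
Optimization in $n$ gives $p_*>p_0:=(a-1)^2/\hat\phi(0)$. Since $\hat\phi(0)=(2a)^{\beta+1}\pi^{d/2}\Gamma(s+2)/\Gamma(\beta+2)$, we have
\[
 \frac{(\beta-1)p_0Z}2=\frac{\beta}{s\,q'M^{d/2}}\,(2a)^{-\beta}.
\]
Thus $F(p_0)$ is the right-hand side in the statement.
\end{proof}

\begin{prop}\label{prop;limit}
With $V$ as in \eqref{V}, $\kappa^{1/\beta}V\to F(p_*)$ as $\ep\to0$.
\end{prop}

\begin{proof}
Note that $\kappa\to\infty$, and fix $0<\eta<p_*/3$. Split $\R^d$ into the cube $[-1,1)^d$, indexed by $l=0$, and the shells $[-2^l,2^l)^d\setminus[-2^{l-1},2^{l-1})^d$, $l\ge1$. Cut the $l$-th piece into half-open cubes of side $2^{l-j}$, where $j\ge1$ is fixed. Call these cubes $\Omega_i$, and let $\underline w_i$ and $\overline w_i$ be the infimum and supremum of $w$ on $\Omega_i$. We take $j$ so large that $\overline w_i\le(1+\eta)\underline w_i$ for all $i$. The number of cubes in a shell is bounded and $s>1$, so $\sum_i\underline w_i^{1-s}<\infty$.

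\emph{Upper bound.} There is $C_\eta$ such that $H(\ell)\le(p_*+\eta)\ell^d+C_\eta$ for all $\ell>0$. Fix $t>0$, and apply \eqref{local} and \eqref{scaling} with $\lambda_i=t\kappa^{-1/\beta}\underline w_i$. This gives
\[
 \kappa^{1/\beta}V\le2t(1+M)+(p_*+\eta)t^{1-\beta}\sum_i|\Omega_i|\,\underline w_i^{1-\beta}+C_\eta\,\kappa^{-\frac d{2\beta}}\,t^{1-s}\sum_i\underline w_i^{1-s}.
\]
The last term tends to zero, and $\sum_i|\Omega_i|\underline w_i^{1-\beta}\le(1+\eta)^{\beta-1}(1+M)Z$. Letting $\ep\to0$, then $\eta\to0$, and minimizing in $t$, we obtain $\limsup\kappa^{1/\beta}V\le F(p_*)$.

\emph{Lower bound.} We first construct a cell whose copies do not interact. For $\ell\geq1$, the number $N([0,\ell)^d,1)$ is at most a constant times $\ell^d$. By Lemma \ref{lem;MS}, there is therefore $j_0$, independent of $\ell\ge1$, such that $\Phi_1\le\eta\ell^d$ for all configurations on $[0,\ell)^d\times[2^{j_0},\infty)$. Since $H(\ell)\ge p_*\ell^d$, subadditivity provides a configuration $m_0$ on $[0,\ell)^d\times[1,2^{j_0}]$ with $\Phi_1(m_0)\ge(p_*-2\eta)\ell^d$.

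Enlarge the cube by a margin $2^{j_0/2}$ on every side, and let $\ell'$ be the new side length. We fix $\ell$ so large that $\Phi_1(m_0)\ge p\,(\ell')^d$, where $p=p_*-3\eta$. Write the mass of $m_0$ as $n(\ell')^d$, with $n>0$.

A \emph{$\lambda$-cell} is a translate of the rescaling of $m_0$ by $\lambda$, together with its cube of side $\sqrt\lambda\,\ell'$. Per unit volume, it has mass $n\lambda^{-\beta}$, and its value of $\Phi_0$ is at least $(2n+p)\lambda^{1-\beta}$. Each of its atoms $(x,a)$ lies at distance at least $\sqrt a$ from the boundary of the cube. For atoms of two cells whose cubes have disjoint interiors, it follows that $|x-y|^2\ge a+b$. Such cells do not interact.

Let $t=(nZ)^{1/\beta}$. Choose a finite set $\mathcal J$ of indices with
\[
 \sum_{i\in\mathcal J}|\Omega_i|\,\overline w_i^{1-\beta}\ge(1+\eta)^{-\beta}(1+M)Z .
\]
For $i\in\mathcal J$, fill $\Omega_i$ with the largest cubic grid of $\lambda_i$-cells that fits, where $\lambda_i=t\kappa^{-1/\beta}\overline w_i$. Let $m'$ be the sum of all these cells. As $\ep\to0$, the first marginal of $m'/\kappa$ stays in a fixed compact set and converges narrowly to
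\[
 \frac1Z\sum_{i\in\mathcal J}\overline w_i^{-\beta}\,\mathbf 1_{\Omega_i}\,dx\le G .
\]
The limit has compact support, so its mass and second moment are strictly less than one. The same then holds for $m'/\kappa$ when $\ep$ is small.

Place the missing mass at the atom $(0,0)$. The origin is not interior to any $\Omega_i$, so this atom contributes nothing to $\Phi_0$. The resulting configuration is admissible in \eqref{V}. Using $nZt^{1-\beta}=t$, we conclude that
\begin{align*}
 \liminf_{\ep\to0}\kappa^{1/\beta}V&\ge(2n+p)\,t^{1-\beta}\sum_{i\in\mathcal J}|\Omega_i|\,\overline w_i^{1-\beta}\\
 &\ge(1+\eta)^{-\beta}(1+M)\big(2t+pZt^{1-\beta}\big)\ge(1+\eta)^{-\beta}F(p_*-3\eta).
\end{align*}
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm;sharp}]
We have $\kappa^{-1/\beta}=(q')^{q'/\beta}\ep^\theta$ and $\ep=o(\ep^\theta)$. By Proposition \ref{prop;limit}, the limit $K_{q,d}$ exists and equals $(q')^{q'/\beta}F(p_*)$. By Lemma \ref{lem;mode}, it is strictly larger than the explicit expression in \eqref{gap}.

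We next compute $K^G_{q,d}$ from Theorem \ref{thm;closed}, with $S=MI$ and $A=I/d$. As $\ep\to0$ we have $T\to0$ and $B=(1-TM/2+O(T^2))I$. Uniformly in $r\in(0,1)$,
\[
 \omega=(Mu)^{d/2}(1+O(T)),\qquad u+\tr\big[A\big(2I-B-(B+uS)^{-1}\big)\big]=(1+M)u+O(T^2).
\]
Hence $\Theta\sim(s/\beta)(MT)^{d/2}$. Equations \eqref{scalar} and \eqref{value} become
\[
 T^\beta\sim\frac{\beta\,(q'\ep)^s}{s\,M^{d/2}},\qquad \E(G)+s\ep\sim\frac{(1+M)\beta}{\beta+1}\,T .
\]
This proves \eqref{gap}. Since $M$ and $\beta$ grow linearly in $d$, the explicit expression tends to one as $d\to\infty$.

Finally, $N_d(\delta)\sim\Delta_d(2/\delta)^d$ as $\delta\to0$, and so $\Lambda_{q,d}(\ep)\sim(2^d\Delta_d)^{1/\beta}\ep^\theta$ as $\ep\to0$. For $d\ge2$, Theorem \ref{thm;packing} with $\eta=1/d$ gives
\[
 \Big(1-\frac1d\Big)(C_qd^{2q})^{-\theta}\le\frac{K_{q,d}}{(2^d\Delta_d)^{1/\beta}}\le\Big(1+\frac1d\Big)(C_qd^{2q})^{\theta}.
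\]
Both bounds are $1+O(d^{-1}\log d)$, because $\theta=O(1/d)$. The elementary volume bounds $1\le2^d\Delta_d\le2^d$ and the estimate $1/\beta=2/d+O(d^{-2})$ show that $(2^d\Delta_d)^{1/\beta}=4\Delta_d^{2/d}(1+O(1/d))$. This proves \eqref{sphere}.
\end{proof}

\section{Conclusions}

For the quadratic cost and a bound on the second moments, the worst-case error of Tsallis regularization shows three kinds of behavior. For $0<q<1$ with $q\ge1-2/d$, it is attained by $q$-Gaussians and is explicit for every $\ep$ (Theorems \ref{thm;closed} and \ref{thm;extremal}). For $1<q<2$, it is governed by packings, and in high dimension its optimal constant encodes the exponential rate of the sphere packing density (Theorems \ref{thm;packing} and \ref{thm;sharp}). For $q\ge2$, it does not tend to zero (Proposition \ref{prop;two}). The packing problem arises from the positive part in \eqref{young}, which is also what makes the optimal plans sparse.

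Two questions are not settled here. First, we have not treated $q<1-2/d$, where \eqref{scalar} can fail to have a solution. Second, we have characterized $K_{q,d}$ through the ground state constant $p_*$, but we have not evaluated it in any fixed dimension, nor shown that the optimal configurations are periodic. It would be interesting to know whether the worst marginals are locally carried by lattices in the dimensions where the sphere packing problem is solved.

\begin{thebibliography}{99}

\bibitem{CGN} C. Cardoso-Perell\'o, A. Gonz\'alez-Sanz and M. Nutz, \emph{Sharp asymptotics for regularized optimal transport}, arXiv:2607.18191 (2026).

\bibitem{CPT} G. Carlier, P. Pegon and L. Tamanini, \emph{Convergence rate of general entropic optimal transport costs}, Calc. Var. Partial Differential Equations, 62 (2023), 116.

\bibitem{CS} J. H. Conway and N. J. A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd ed., Springer, 1999.

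\bibitem{Cu} M. Cuturi, \emph{Sinkhorn distances: lightspeed computation of optimal transport}, Adv. Neural Inf. Process. Syst., 26 (2013).

\bibitem{Dy} F. W. Dyson, \emph{The potentials of ellipsoids of variable densities}, Quart. J. Pure Appl. Math., 25 (1891), 259--288.

\bibitem{EN22} S. Eckstein and M. Nutz, \emph{Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm}, SIAM J. Math. Anal., 54 (2022), 5922--5948.

\bibitem{EN24} S. Eckstein and M. Nutz, \emph{Convergence rates for regularized optimal transport via quantization}, Math. Oper. Res., 49 (2024), 1223--1240.

\bibitem{Fe} J. Feydy, T. S\'ejourn\'e, F.-X. Vialard, S. Amari, A. Trouv\'e and G. Peyr\'e, \emph{Interpolating between optimal transport and MMD using Sinkhorn divergences}, Proc. AISTATS (2019).

\bibitem{GGM} A. Garriz-Molina, A. Gonz\'alez-Sanz and G. Mordant, \emph{Infinitesimal behavior of quadratically regularized optimal transport and its relation with the porous medium equation}, arXiv:2407.21528 (2024).

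\bibitem{GGK} A. Gonz\'alez-Sanz, R. S. Gvalani and L. Koch, \emph{Sharp local sparsity of regularized optimal transport}, arXiv:2604.00843 (2026).

\bibitem{GL} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Math. 1730, Springer, 2000.

\bibitem{JMPC} H. Janati, B. Muzellec, G. Peyr\'e and M. Cuturi, \emph{Entropic optimal transport between unbalanced Gaussian measures has a closed form}, Adv. Neural Inf. Process. Syst., 33 (2020).

\bibitem{KL} G. A. Kabatiansky and V. I. Levenshtein, \emph{Bounds for packings on a sphere and in space}, Problems Inform. Transmission, 14 (1978), 1--17.

\bibitem{Li} C. N. Likos, A. Lang, M. Watzlawek and H. L\"owen, \emph{Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials}, Phys. Rev. E, 63 (2001), 031206.

\bibitem{MS} T. S. Motzkin and E. G. Straus, \emph{Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math., 17 (1965), 533--540.

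\bibitem{MNPN} B. Muzellec, R. Nock, G. Patrini and F. Nielsen, \emph{Tsallis regularized optimal transport and ecological inference}, Proc. AAAI (2017).

\bibitem{Ro} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{SW} E. M. Stein and G. Weiss, \emph{Introduction to Fourier Analysis on Euclidean Spaces}, Princeton University Press, 1971.

\bibitem{SY} T. Suguro and T. Yachimura, \emph{Convergence rate of Tsallis entropic regularized optimal transport}, arXiv:2304.06616 (2023).

\bibitem{SY2} T. Suguro and T. Yachimura, \emph{From Tsallis to KL: convergence and error estimates for Tsallis-regularized optimal transport}, arXiv:2609.06432 (2026).

\bibitem{TK} Q. Tong and K. Kobayashi, \emph{Entropy-regularized optimal transport on multivariate normal and $q$-normal distributions}, Entropy, 23 (2021), 302.

\end{thebibliography}

\end{document}
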